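# Cone-Constrained Principal Component Analysis Reduces to Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

A unit vector in a known convex cone is observed through a rank-one matrix corrupted by Gaussian noise. Deshpande, Montanari and Richard bounded the minimax risk of this problem using the statistical dimension of the cone. Their upper and lower bounds do not match, and their iterative algorithm needs a starting point correlated with the signal.

We determine the minimax risk for every closed convex cone and every signal-to-noise ratio, up to universal constants. The answer is given by the minimax risk of denoising one Gaussian vector over the same cone. The two normalized risks are asymptotically equal when they are small but exceed the risk of estimating a single parameter. A power iteration with no warm start attains these bounds with logarithmically many matrix–vector products. Finally, any denoiser can be converted into a PCA estimator with the corresponding risk, at polynomial cost, given a polynomial-size table that does not depend on the data.

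## 1 Introduction

A principal component is often known to be non-negative, monotone or smooth. Many such constraints confine it to a convex cone. Two questions follow: how much does the constraint reduce the error, and can an algorithm realize that reduction?

Deshpande, Montanari and Richard [6] studied these questions in the model

$$X=\beta\,vv^{\mathsf T}+Z,\qquad v\in\mathcal C\cap\mathbb S^{n-1}. \tag{1}$$

The set $\mathcal C\neq\{0\}$ is a closed convex cone in $\mathbb R^n$, and $\beta>0$ is known. The noise $Z$ is symmetric, with independent centered Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it. For a possibly randomized estimator $\hat v\in\mathbb S^{n-1}$, put

$$\ell(\hat v,v)=1-|\langle \hat v,v\rangle|,\qquad \mathsf R(\hat v;\mathcal C)=\sup_{v\in\mathcal C\cap\mathbb S^{n-1}}\mathbb E\,\ell(\hat v,v),\qquad \mathsf R(\mathcal C)=\inf_{\hat v}\mathsf R(\hat v;\mathcal C).$$

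Their results use the fractional statistical dimension $\delta=n^{-1}\mathbb E\|\mathsf P_{\mathcal C}(g)\|^2$, where $g\sim\mathsf N(0,I_n)$ and $\mathsf P_{\mathcal C}$ is the projection on $\mathcal C$. They show that $\mathsf R(\mathcal C)\gtrsim\delta/\log(1/\delta)$ when $\beta\lesssim\sqrt\delta$, and that maximum likelihood has risk at most $\min\{4\sqrt\delta/\beta,16/\beta^2\}$. They also show that projected power iteration does comparably well from a sufficiently correlated start.

Montanari and Richard [13] found exact asymptotics for the non-negative orthant. Yi and Neykov [19] sharpened the general upper bounds using tangent cones; their algorithm needs a correlated start or a search over a net. For rectangular and Wishart models, Cai, Li and Ma [4] gave a lower bound by local packings and an upper bound by an entropy integral, and matched the rates in several examples. Random starts have been analyzed for particular signal classes, such as sign vectors [10]. None of these works gives the minimax risk for an arbitrary convex cone.

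We compare (1) with a linear problem. Let $\lambda=\beta\sqrt n$ and $\mathcal C_\lambda=\{\theta\in\mathcal C:\|\theta\|\le\lambda\}$. A *denoiser* is a measurable map $G:\mathbb R^n\to\mathcal C_\lambda$. Define

$$d(G)=\sup_{\theta\in\mathcal C_\lambda}\mathbb E\|G(\theta+g)-\theta\|^2,\qquad d_*=\inf_G d(G). \tag{2}$$

Let $\Delta=\max\{\ell(u,u'):u,u'\in\mathcal C\cap\mathbb S^{n-1}\}$. This bounds the risk of guessing a fixed point of the cone. Our results are as follows.

**Information-theoretic limits.** For all $\mathcal C$, $n$ and $\beta$, we have $\mathsf R(\mathcal C)\asymp\min\{d_*/(n\beta^2),\Delta\}$ with universal constants. Uniformly over convex cones,

$$\mathsf R(\mathcal C)=(1+o(1))\,\frac{d_*}{2n\beta^2}\qquad\text{whenever } 1\ll d_*\ll n\beta^2. \tag{3}$$

**Power iteration with a shifted denoiser.** Both statements are attained by an estimator that has no warm start and reads $X$ through $O(\log(2+\lambda))$ matrix–vector products. This includes cases where the minimax risk tends to $0$ and the risk of maximum likelihood tends to $1$.

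**Low-complexity estimators.** Any denoiser $G$ with $1\ll d(G)\ll n\beta^2$ gives an estimator with risk at most $(1+o(1))\,d(G)/(2n\beta^2)$. The estimator makes polynomially many calls to $G$ and uses a polynomial-size table, fixed before the data are seen.

The order of the risk alone is within reach of the classical entropy method of Le Cam and Birgé [2, 14]. The main contributions are the exact constant in (3) and the two algorithmic statements. Placing a denoiser inside a power iteration is the idea behind approximate message passing [1, 8, 13]. An analogous link between minimax denoising and compressed sensing was proposed in [7].

**Remark 1.1.** The logarithmic query bound fails without convexity. Let $\mathcal C$ be the union of the positive coordinate half-axes. The largest diagonal entry of $X$ identifies $v$ once $\lambda^2\gg\log n$. Now consider $T$ adaptive queries $u_t$, which may be taken orthonormal. The Kullback–Leibler divergence between the transcripts under $\beta=0$ and under $v=e_i$ is at most $\frac{\lambda^2}2\mathbb E_0\sum_t\langle u_t,e_i\rangle^2$. Averaging over $i$ and using Pinsker's inequality, the risk is at least $1-n^{-1/2}-\lambda\sqrt{T/(4n)}$.

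Throughout, $K$ and $c$ are positive universal constants that may change from line to line. Proofs of the theorems are in the Supplementary Material.

## 2 Information-theoretic limits

The first result says that quadratic observations are no more useful than one linear observation of the same strength.

**Theorem 1.** *For every closed convex cone $\mathcal C\ne\{0\}$ and every $\beta>0$,*

$$\mathsf R(\mathcal C)\ \ge\ \frac{d_*}{2\lambda^2}\Big(1-K\Big(\frac{d_*}{\lambda^2}\Big)^{1/5}-\frac1{d_*}\Big), \tag{4}$$

$$\mathsf R(\mathcal C)\ \ge\ c\,\min\{d_*/\lambda^2,\ \Delta\}. \tag{5}$$

Packing arguments lose constant factors, so the proof of (4) compares the two experiments directly. We expand $vv^{\mathsf T}$ around a rough estimate of $v$. The linear term can be simulated from the denoising problem, and the remainder carries too little information to change the Bayes risk.

## 3 Power iteration with a shifted denoiser

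Early in a power iteration, the iterate looks like $av+g$ with $a$ small. A denoiser with risk $d$ promises nothing when $a\ll\sqrt d$: it may simply return $0$. On a convex cone this can be repaired by adding points of the cone to the input.

**Lemma 3.1.** *Let $G$ be a denoiser, $d\ge\max\{1,d(G)\}$, and $4\sqrt d\le A\le\lambda/500$. Let $\widetilde G$ be $G$ followed by projection on the centered ball of radius $\rho=500A$. There are $N\le KnA^4\log A$ vectors $\theta_1,\dots,\theta_N\in\mathcal C$ such that*

$$f(y)=\frac1N\sum_{i=1}^N\widetilde G(y+\theta_i) \tag{6}$$

*satisfies*

$$\mathbb E\langle f(av+g),v\rangle\ge a/4\qquad\text{for all } v\in\mathcal C\cap\mathbb S^{n-1},\ 1\le a\le A. \tag{7}$$

Here is the reason. Draw many weak signals independently from any prior on the cone. Their sum is a strong signal in the cone, so $G$ recovers it. By symmetry, the output correlates with each summand. The other summands therefore provide a good shift for that prior, and the minimax theorem removes the dependence on the prior.

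We use $f$ in an orthogonalized power iteration. Let $M$ be a suitably randomized copy of $\sqrt n X$. Draw $y_0\sim\mathsf N(0,I_n)$, and for $t=1,\dots,T$ set

$$u_t=\frac{(I-P_{t-1})f(y_{t-1})}{\|(I-P_{t-1})f(y_{t-1})\|},\qquad y_t=Mu_t,\qquad z_t=\frac{G(y_t)}{\|G(y_t)\|}. \tag{8}$$

Here $P_t$ projects on $\mathrm{span}(u_1,\dots,u_t)$, and $P_0=0$. The run stops if $u_t$ is undefined, and an undefined $z_t$ is omitted. After several runs we select among the $z_t$ and denoise once more. Section D gives the details.

Write

$$\varepsilon(d)=(d/\lambda^2)^{1/5}+d^{-1/3}.$$

**Theorem 2.** *For every closed convex cone $\mathcal C\ne\{0\}$ and every $\beta>0$, there is an estimator that accesses $X$ through at most $K\log(2+\lambda)$ matrix–vector products and satisfies*

$$\mathsf R(\hat v;\mathcal C)\le\min\Big\{\big(1+K\varepsilon(d_*)\big)\frac{d_*}{2\lambda^2},\ \Delta\Big\}. \tag{9}$$

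Since $d_*\ge c\min\{1,\lambda^2\}$ (Section A), Theorems 1 and 2 give the following.

**Corollary 3.2.** *With universal constants,*

$$\mathsf R(\mathcal C)\asymp\min\Big\{\frac{d_*}{n\beta^2},\Delta\Big\}\qquad\text{and}\qquad\Big|\frac{2n\beta^2\,\mathsf R(\mathcal C)}{d_*}-1\Big|\le K\varepsilon(d_*).$$

This contains both upper bounds of [6] on $\mathsf R(\mathcal C)$, up to constants. Indeed, the projection $\hat\theta$ of $\theta+g$ on $\mathcal C_\lambda$ satisfies

$$\|\hat\theta-\theta\|^2\le\langle g,\hat\theta-\theta\rangle\le\lambda\|\mathsf P_{\mathcal C}(g)\|-\langle g,\theta\rangle .$$

Together with $d_*\le n$, this gives $d_*/\lambda^2\le\min\{\sqrt\delta/\beta,1/\beta^2\}$. In general, the order of $d_*$ is determined by the local metric entropy of $\mathcal C_\lambda$ [14].

## 4 Low-complexity estimators

Theorem 2 counts accesses to the data, and its denoisers may be expensive to evaluate. Efficient near-minimax denoisers are known for some convex sets, and there is evidence that they do not exist for all [15]. The next theorem accepts whichever denoiser is available. It assumes no continuity or other structure.

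**Theorem 3.** *Let $G$ be any denoiser and $d\ge\max\{1,d(G)\}$. There is a table of $\mathrm{poly}(n,\lambda)$ vectors, depending only on $(\mathcal C,\lambda,G,d)$, and an estimator using this table, such that*

$$\mathsf R(\hat v;\mathcal C)\le\big(1+K\varepsilon(d)\big)\frac{d}{2\lambda^2}. \tag{10}$$

*The estimator uses $\mathrm{poly}(n,\lambda)$ real arithmetic operations, Gaussian samples and evaluations of $G$. The polynomials are universal.*

Thus, for non-uniform algorithms in this regime, PCA over a convex cone has a statistical–computational gap only if denoising over that cone has one. The table consists of the shifts of Lemma 3.1. We prove that it exists, but we do not give an efficient way to find it. We also make no claim about the exact constant when the risk stays bounded away from zero.

## 5 Two case studies

### 5.1 A sharp constant for smooth components

Fix $s,L,\beta>0$, let $n\to\infty$, and take

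$$\mathcal C=\Big\{x:\Big(\sum_{j=2}^n j^{2s}x_j^2\Big)^{1/2}\le Lx_1\Big\}.$$

By Pinsker's theorem [17], the minimax denoising risk over $\{\theta:\sum_{j\ge1}j^{2s}\theta_j^2\le Q^2\}$ at unit noise is $(1+o(1))P_sQ^{2/(2s+1)}$ as $Q\to\infty$, where

$$P_s=(2s+1)^{1/(2s+1)}\big(s/(s+1)\big)^{2s/(2s+1)}.$$

Deleting the first $k$ coordinates and those beyond $n$ changes this risk by at most $k+Q^2n^{-2s}$. This is negligible for fixed $k$ and $Q\asymp\sqrt n$.

On $\mathcal C_\lambda$, the coordinates $j\ge2$ lie in the ellipsoid with $Q=\lambda L$. Conversely, fix $\zeta\in(0,1)$ and a large $k=k(\zeta,s,L)$. Then $\mathcal C_\lambda$ contains the ellipsoid with $Q=(1-\zeta)\lambda L$ on the coordinates $j>k$, translated by $(1-\zeta)\lambda e_1$. Hence $d_*\sim P_s(\lambda L)^{2/(2s+1)}$, and Corollary 3.2 gives

$$\mathsf R(\mathcal C)=(1+o(1))\,\tfrac12P_s\,L^{2/(2s+1)}\,(n\beta^2)^{-2s/(2s+1)}.$$

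### 5.2 Consistency where maximum likelihood fails

Let $n^{-1/2}\ll\beta\ll\alpha\ll1$ and

$$\mathcal C=\{(x_1,x_2,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}:\ x_1\ge0,\ \|z\|\le\alpha x_2\}.$$

Here $\Delta=1$ and $\sqrt\delta\gtrsim\alpha\gg\beta$. Keeping only the first two coordinates shows that $d_*\le2+\alpha^2\lambda^2$. So the estimator of Theorem 2 has risk tending to $0$.

Now let $v=e_1$, and split $X$ into blocks of sizes $2$ and $n-2$. The diagonal blocks have norms $o_P(\alpha)$ and $O_P(1)$. The off-diagonal block has norm $1+o_P(1)$, and so does its second column $b$. Uniformly over unit $x\in\mathcal C$, it follows that $\langle x,Xx\rangle\le2\alpha x_2+o_P(\alpha)$. The direction of $(0,1,\alpha b/\|b\|)$ attains $2\alpha-o_P(\alpha)$. The maximum likelihood estimator, which maximizes $\langle x,Xx\rangle$, therefore has $x_2\to1$ and $x_1\to0$ in probability. Its risk tends to $1$.

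---

# Supplementary Material

Section A collects standard facts. Sections B–E prove Theorem 1, Lemma 3.1, Theorem 2 and Theorem 3, in that order.

## A Preliminaries

We work with $Y=\sqrt nX=\lambda vv^{\mathsf T}+W$ and call $\lambda$ its *strength*. The matrices $W'$ and $W''$ are independent copies of $W$. For symmetric $B$ and unit $u$,

$$\langle W,B\rangle\sim\mathsf N(0,2\|B\|_F^2),\qquad \mathrm{KL}(B+W\,\|\,W)=\tfrac14\|B\|_F^2,\qquad Wu\sim\mathsf N(0,I+uu^{\mathsf T}).$$

For unit vectors, put $\sin(u,v)=\sqrt{1-\langle u,v\rangle^2}=\|uu^{\mathsf T}-vv^{\mathsf T}\|_F/\sqrt2$. This obeys the triangle inequality, and

$$\tfrac12\sin^2(u,v)\le\ell(u,v)\le\frac{\sin^2(u,v)}{2-\sin^2(u,v)}. \tag{11}$$

**Splitting.** Given weights $p_i\ge0$ with sum $1$, take an orthogonal matrix with first column $(\sqrt{p_i})_i$ and apply it to $(Y,W',W'',\dots)$. This produces independent observations of strengths $\lambda\sqrt{p_i}$. A product with any of them costs one product with $Y$.

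**Scaling.** Let $r(s)$ be the minimax squared error for estimating $x\in\mathcal C_1$ from $\sqrt s\,x+g$, so that $r(\lambda^2)=d_*/\lambda^2$. The function $r(s)$ is non-increasing. The function $s\,r(s)$ is non-decreasing, since it is the minimax risk over the growing set $\mathcal C_{\sqrt s}$. In particular $r$ is continuous. Also $r(s)\le\min\{1,n/s\}$, and Le Cam's two-point bound along a ray gives $d_*\ge c\min\{1,\lambda^2\}$.

We use the following classical results.

* **Minimax theorem** [12]. The risk $r(s)$ is the supremum of the Bayes risks over priors on $\mathcal C_1$.
* **I-MMSE identity** [9]. For bounded $x$ and $y_t=\sqrt t\,x+g$, we have $I(x;y_t)=\frac12\int_0^t\mathbb E\|x-\mathbb E[x|y_s]\|^2ds$.
* **Gaussian concentration.** An $L$-Lipschitz function of $g$ exceeds its mean, or its median, by more than $r$ with probability at most $e^{-r^2/(2L^2)}$.
* **Kirszbraun's theorem.** A Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant.
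* **Reverse hypercontractivity** [3, 16]. Let $H_0,H$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. If $0<p<1$ and $0\le\varrho\le1-p$, then $\mathbb E[\chi(H_0)\varphi(H)]\ge\|\chi\|_p\|\varphi\|_p$ for all $\chi,\varphi\ge0$.

**Lemma A.1.** *Let $z_1,\dots,z_m$ be fixed unit vectors. Let $\hat z$ maximize $\langle z_j,Y'z_j\rangle$, where $Y'$ has strength $\lambda'$. For $r>0$,*

$$\mathbb P\{\sin(\hat z,v)\ge\min_j\sin(z_j,v)+r\}\le m\,e^{-\lambda'^2r^2/8}.$$

*Proof.* Let $s_j=\sin(z_j,v)$, with $s_1$ the smallest. The difference $\langle z_j,Y'z_j\rangle-\langle z_1,Y'z_1\rangle$ is Gaussian, with mean $-\lambda'(s_j^2-s_1^2)$ and variance at most $4(s_j+s_1)^2$. It is non-negative with probability at most $e^{-\lambda'^2(s_j-s_1)^2/8}$. Take a union bound. ∎

## B Proof of Theorem 1

Set $\eta=(d_*/\lambda^2)^{1/5}$. For (4) we may assume $\eta\le1/2$. Fix an estimator $\hat v$ with worst-case risk $R$, and draw $x$ from an arbitrary prior on $\mathcal C_1$.

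**A rough estimate.** Let $O$ consist of three observations $\sqrt\eta\,\lambda x+g_i$ with independent noises. By scaling, $r(\eta\lambda^2)\le\eta^4$. So each observation gives an estimate in $\mathcal C_1$ whose error $e_i$ satisfies $\mathbb E[e_i^2|x]\le2\eta^4$.

Let $\tilde x$ be a member of the closest pair among the three estimates, and let $e_{(2)}$ be the median error. That pair is at distance at most $2e_{(2)}$ and contains an estimate with error at most $e_{(2)}$. So $\|\tilde x-x\|\le3e_{(2)}$. Since $e_{(2)}^4\le\sum_{i<j}e_i^2e_j^2$, conditional independence gives $\mathbb E\|\tilde x-x\|^4\le K\eta^8$.

Let $u=\tilde x/\|\tilde x\|$, or a fixed unit vector of $\mathcal C$ if $\tilde x=0$. Put

$$\Pi=I-uu^{\mathsf T},\qquad h=\Pi x,\qquad v=h+\sqrt{1-\|h\|^2}\;u .$$

Since $\|x\|\le1$, the difference $v-x$ is a non-negative multiple of $u$. Hence $v\in\mathcal C\cap\mathbb S^{n-1}$. Moreover $\|h\|\le\|x-\tilde x\|$, so

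$$\mathbb E\|h\|^4\le K\eta^8,\qquad \|v-u\|^2\le2\|h\|^2. \tag{12}$$

**Simulating the matrix.** Write $vv^{\mathsf T}=uu^{\mathsf T}+uh^{\mathsf T}+hu^{\mathsf T}+B$, where

$$B=hh^{\mathsf T}-\|h\|^2uu^{\mathsf T}+\big(\sqrt{1-\|h\|^2}-1\big)(uh^{\mathsf T}+hu^{\mathsf T}),\qquad\|B\|_F^2\le4\|h\|^4 .$$

Let $s=\lambda^2/(1-\eta)$. With fresh noise, let $y_s=\sqrt s\,x+g$ and $V=\lambda B+\sqrt\eta\,W''$. Set $q=\Pi y_s$ and

$$Y=\lambda uu^{\mathsf T}+\sqrt{1-\eta}\,\big[uq^{\mathsf T}+qu^{\mathsf T}+\Pi W'\Pi+\langle u,W'u\rangle uu^{\mathsf T}\big]+V .$$

Given $(x,O)$, the bracket has the law of $\sqrt s(uh^{\mathsf T}+hu^{\mathsf T})+W$. So $Y$ has the law of $\lambda vv^{\mathsf T}+W$, and $\mathbb E\,\ell(\hat v(Y),v)\le R$.

Let $\tilde v$ be whichever of $\pm\hat v$ lies within $3/4$ of $u$, and let $\tilde v=u$ if neither does. Suppose $\|u-v\|\le1/4$. In the first case $\|\tilde v-v\|\le1$, so the sign is correct. In the second case both $\pm\hat v$ are farther from $v$ than $u$ is. Either way, $\|\tilde v-v\|^2\le2\ell(\hat v,v)$.

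By (12), $\mathbb P\{\|u-v\|>1/4\}\le K\eta^8$. Therefore $\hat x=\Pi\tilde v+s^{-1/2}\langle u,y_s\rangle u$ satisfies

$$\mathbb E\|\hat x-x\|^2\le2R+K\eta^8+\lambda^{-2}. \tag{13}$$

This estimate uses only $(O,y_s,V)$ and independent randomness.

**Removing the remainder.** Let $m(t)$ and $m_V(t)$ be the Bayes squared errors for $x$ given $(O,y_t)$ and given $(O,y_t,V)$. Both are non-increasing, and $m\ge m_V$. Apply the I-MMSE identity conditionally on $O$ and on $(O,V)$. The chain rule and (12) give

$$\int_0^t(m-m_V)=2\big[I(x;y_t|O)-I(x;y_t|O,V)\big]\le2I(x;V|O)\le\frac{\lambda^2\,\mathbb E\|B\|_F^2}{2\eta}\le K\lambda^2\eta^7 .$$

Take $t=s+\eta\lambda^2$. On $[s,t]$ the integrand is at least $m(t)-m_V(s)$. Using (13),

$$m(t)\le m_V(s)+K\eta^6\le2R+K\eta^6+\lambda^{-2}.$$

By sufficiency, $(O,y_t)$ is equivalent to a single observation $y_{t'}$, where $t'=t+3\eta\lambda^2\le(1+6\eta)\lambda^2$. Take the supremum over priors and use scaling:

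$$(1-6\eta)\frac{d_*}{\lambda^2}\le r(t')\le2R+K\eta^6+\lambda^{-2}.$$

Since $\eta^6=\eta\,d_*/\lambda^2$, this proves (4).

**Proof of (5).** Let $c_1$ be a small universal constant. There are three cases.

* If $d_*\ge4$ and $d_*/\lambda^2\le c_1$, then (4) gives $\mathsf R(\mathcal C)\ge d_*/(4\lambda^2)$.
* If $d_*\ge4$ and $d_*/\lambda^2>c_1$, increase $\lambda$ until $r(\lambda^2)=c_1$. This does not decrease $d_*$, and by splitting it does not increase the risk. So $\mathsf R(\mathcal C)\ge c_1/4$.
* If $d_*<4$, we may assume $\Delta>0$. The arc between two points attaining $\Delta$ lies in $\mathcal C$. It contains points $u,u'$ with $\sin^2(u,u')=\min\{\Delta,\lambda^{-2}\}$. The divergence between their observations is at most $1/2$. The two-point bound and (11) give $\mathsf R(\mathcal C)\ge c\min\{\Delta,\lambda^{-2}\}$, which implies (5). ∎

## C Proof of Lemma 3.1

Let $Q=\{x\in\mathcal C:1\le\|x\|\le A\}$ and

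$$\Gamma(\theta,x)=\mathbb E\langle\widetilde G(\theta+x+g),x\rangle-\tfrac12\|x\|^2 .$$

**One shift for each prior.** We claim that every probability measure $\mu$ on $Q$ admits $\theta\in\mathcal C$ with $\int\Gamma(\theta,x)\mu(dx)\ge0$.

Draw $x_1,x_2,\dots$ independently from $\mu$. Let $S_m=x_1+\dots+x_m$ and $\sigma_m^2=\mathbb E\|S_m\|^2$. By convexity, $S_m\in\mathcal C$. Also

$$\sigma_m^2=m\,\mathbb E\|x_1\|^2+m(m-1)\|\mathbb Ex_1\|^2\ge m\,\mathbb E\|x_1\|^2,\qquad\sigma_m\le\sigma_{m-1}+A .$$

So there is $m\ge1$ with $\sigma:=\sigma_m\in[A,2A]$. Write $S=S_m$.

The centered summands have norm at most $2A$ and total variance at most $\sigma^2$. Expanding the fourth power gives $\mathbb E\|S-\mathbb ES\|^4\le4A^2\sigma^2+3\sigma^4\le7\sigma^4$. Since $\|\mathbb ES\|\le\sigma$, we get $(\mathbb E\|S\|^4)^{1/4}\le3\sigma$, and hence $\mathbb E\|S\|^3\le27\sigma^3$.

If $\|S\|\le\rho$, then $S\in\mathcal C_\lambda$ and $\mathbb E_g\|\widetilde G(S+g)-S\|\le\sqrt d$. If $\|S\|>\rho$, then $\langle\widetilde G(S+g),S\rangle\ge-\|S\|^2$. In both cases,

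$$\mathbb E_g\langle\widetilde G(S+g),S\rangle\ge\|S\|^2-\sqrt d\,\|S\|-2\|S\|^3/\rho .$$

Averaging over $S$,

$$\mathbb E\langle\widetilde G(S+g),S\rangle\ge\sigma^2\big(1-\tfrac14-\tfrac{108}{500}\big)\ge\tfrac m2\,\mathbb E\|x_1\|^2 .$$

By exchangeability, the left side equals $m\,\mathbb E\langle\widetilde G(S_{m-1}+x_m+g),x_m\rangle$. Thus $\mathbb E\,\Gamma(S_{m-1},x_m)\ge0$. Since $S_{m-1}$ is independent of $x_m$, one of its values proves the claim.

**One table for all signals.** We finish with the sampling argument for zero-sum games [11]. For a bounded scalar function $F$, the gradient of $z\mapsto\mathbb EF(z+g)$ is $\mathbb E[gF(z+g)]$, whose norm is at most $\sup|F|$. Hence, on the ball of radius $A$, the function $\Gamma(\theta,\cdot)$ is bounded by $L=KA^2$ and is $L$-Lipschitz, uniformly in $\theta$.

Let $Q'\subset Q$ be a $1/(8L)$-net with $\log|Q'|\le Kn\log A$. The convex hull of the vectors $(\Gamma(\theta,x))_{x\in Q'}$, $\theta\in\mathcal C$, contains a point with all coordinates above $-1/16$. Otherwise a separating hyperplane would give a prior on $Q'$ contradicting the claim.

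Sample $\theta_1,\dots,\theta_N$ independently from the weights of this convex combination, with $N$ of order $nA^4\log A$. By Hoeffding's inequality and a union bound, some outcome has $N^{-1}\sum_i\Gamma(\theta_i,x)\ge-1/8$ on $Q'$. The same average is then at least $-1/4$ on $Q$. So, for $x\in Q$,

$$\mathbb E\langle f(x+g),x\rangle\ge\tfrac12\|x\|^2-\tfrac14\ge\tfrac14\|x\|^2 .$$

This is (7). ∎

## D Proof of Theorem 2

In this section and the next, $\eta$ satisfies $\lambda^{-2/5}\le\eta\le\eta_0$, where $\eta_0$ is a sufficiently small universal constant. In particular,

$$\eta^2\lambda^2\ge\lambda^{6/5},\qquad\eta^6\ge\lambda^{-3}. \tag{14}$$

**Definition D.1.** *A search takes an observation of strength $2\sqrt\eta\,\lambda$ and returns at most $\lambda^K$ vectors of $\mathcal C\cap\mathbb S^{n-1}$. For every $v\in\mathcal C\cap\mathbb S^{n-1}$, with probability at least $1-K\eta^6$, one of them must lie within distance $\sqrt\eta$ of $v$.*

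We first turn a search into an estimator, and then construct a search from (8).

### D.1 From a search to an estimator

Let $G$ be a denoiser, $d\ge\max\{1,d(G)\}$ and $\gamma=d^{-1/3}/4$. Split $Y$ into $Y_1,\dots,Y_4$ with weights $4\eta$, $\eta$, $1-5\eta-\gamma$ and $\gamma$.

1. Run the search on $Y_1$. If its list is empty, return any unit vector.
2. Let $u_+$ maximize $\langle z,Y_2z\rangle$ over the list. Let $u_-$ be the list element nearest to $-u_+$.
3. Let $w_\pm$ be the direction of $G(Y_3u_\pm+\eta\lambda u_\pm)-\eta\lambda u_\pm$, chosen arbitrarily if this vector is zero.
4. Let $w\in\{w_+,w_-\}$ maximize $\langle w,Y_4w\rangle$. Return $\hat v=w$ if $\sin(w,u_+)\le4\sqrt\eta$, and $\hat v=u_+$ otherwise.

Steps 2–4 use one product per list element, and four more.

**Proposition D.2.** *This estimator satisfies*

$$\mathsf R(\hat v;\mathcal C)\le(1+K\eta+Kd^{-1/3})\frac d{2\lambda^2}+K\eta^6 .$$

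*Proof.* Consider the event that the list contains $z$ with $\|z-v\|\le\sqrt\eta$ and that $\sin(u_+,v)\le2\sqrt\eta$. By Lemma A.1 and (14), it has probability at least $1-K\eta^6$. Condition on an outcome of steps 1–2 in this event.

The vector $u_+$ is within $3\sqrt\eta$ of $v$ or of $-v$. In the latter case $\|u_-+u_+\|\le\|z+u_+\|\le4\sqrt\eta$. So some $u\in\{u_+,u_-\}$ has $\|u-v\|\le7\sqrt\eta$.

The strength $\lambda_3$ of $Y_3$ is at most $(1-2\eta)\lambda$. Put $x=\lambda_3\langle u,v\rangle v$. With $\xi\sim\mathsf N(0,1)$ independent of $g$, we can write

$$Y_3u+\eta\lambda u=\theta+g,\qquad\theta=x+(\eta\lambda+\xi)u .$$

If $|\xi|\le\eta\lambda$, then $\theta\in\mathcal C_\lambda$ by convexity. By (14), this fails with probability at most $K/\lambda^2$.

The vector normalized in step 3 is $x+(G(\theta+g)-\theta)+\xi u$. Its direction $w_u$ therefore satisfies

$$\sin(w_u,v)\le\frac{\|G(\theta+g)-\theta\|+|\xi|}{\|x\|}.$$

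Lemma A.1 with $m=2$ bounds the cost of choosing between $w_+$ and $w_-$. By Minkowski's inequality,

$$\big(\mathbb E\sin^2(w,v)\big)^{1/2}\le\frac{\sqrt d+1}{\|x\|}+\frac K\lambda+\frac K{\sqrt\gamma\,\lambda}\le(1+K\eta+Kd^{-1/3})\frac{\sqrt d}\lambda .$$

If step 4 replaces $w$ by $u_+$, then $\sin(w,v)>2\sqrt\eta\ge\sin(u_+,v)$. So in all cases $\sin(\hat v,v)\le\min\{\sin(w,v),6\sqrt\eta\}$. By (11), $\ell(\hat v,v)\le\sin^2(w,v)/(2-36\eta)$. The excluded event adds at most $K\eta^6$ to the risk. ∎

### D.2 One run of the iteration

Let $G$ now be a denoiser with $d(G)\le\eta^5\lambda^2$. Set

$$\tau=\eta^{1/2}\lambda,\qquad A=\eta^{3/2}\lambda,\qquad\rho=500A,\qquad\kappa=\frac\tau{16\rho}=\frac1{8000\eta}.$$

Then $\max\{1,d(G)\}\le(\eta A)^2$, so Lemma 3.1 applies and supplies $f$ with $\|f\|\le\rho$. For small $\eta_0$ we also have $\kappa\ge\eta^{-1/2}\ge2$.

Add to $Y_1$ an independent antisymmetric matrix with standard Gaussian entries above the diagonal, and divide by $\sqrt2$. This gives $M_0=\sqrt2\,\tau vv^{\mathsf T}+H_0$, where $H_0$ has i.i.d. standard Gaussian entries. With an independent copy $H_1$ of $H_0$, put

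$$M=(M_0+H_1)/\sqrt2=\tau vv^{\mathsf T}+H. \tag{15}$$

Run (8) with this $M$. Let $\mathcal F_t=\sigma(y_0,\dots,y_t)$ and $a_t=\tau\langle u_t,v\rangle$, with $a_t=0$ once the run has stopped. The number $a_t$ is $\mathcal F_{t-1}$-measurable. Since the $u_t$ are orthonormal, $Hu_t$ is standard Gaussian given $\mathcal F_{t-1}$; this is the usual conditioning argument for matrix–vector queries, as in [18]. Thus

$$y_t\sim\mathsf N(a_tv,I)\quad\text{given }\mathcal F_{t-1}. \tag{16}$$

We record three facts.

**Starting.** Call $y_0$ *good* if $\langle f(y_0),v\rangle\ge1/8$. Then $a_1\ge2\kappa$. Changing measure and applying Cauchy–Schwarz gives, for every $a$,

$$\mathbb P\{y_0\text{ is good}\}\ge e^{-a^2}\,\mathbb P\{\langle f(av+g),v\rangle\ge1/8\}^2. \tag{17}$$

**Growing.** Call the run *live at $t$* if $a_1\ge1$, $a_{j+1}\ge2a_j$ for all $j<t$, and $a_t<A$. In that case $\tau\|P_tv\|=(\sum_{j\le t}a_j^2)^{1/2}\le2a_t$. Hence

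$$\tau\langle(I-P_t)f(y_t),v\rangle\ge\tau\langle f(y_t),v\rangle-2\rho a_t .$$

The normalizing factor in (8) is at most $\rho$, so

$$(a_{t+1})_+\ge16\kappa\,\langle f(y_t),v\rangle-2a_t. \tag{18}$$

**Finishing.** Say that the run *hits* if $a_t\ge A$ for some $t\le T$, and let $\nu$ be the first such time. Since $\{\nu=t\}\in\mathcal F_{t-1}$, (16) holds at time $\nu$. Also $a_\nu v\in\mathcal C_\lambda$, and

$$\|G(y_\nu)-a_\nu v\|\le\tfrac12\sqrt\eta\,A\quad\Longrightarrow\quad\|z_\nu-v\|\le\sqrt\eta. \tag{19}$$

### D.3 Lipschitz denoisers

**Lemma D.3.** *If $G$ is $2$-Lipschitz and $d(G)\le\eta^5\lambda^2$, there is a search with at most $K\log\lambda$ products and list elements.*

*Proof.* The map $f$ is also $2$-Lipschitz. By (7) and concentration,

$$\mathbb P\{\langle f(av+g),v\rangle<a/8\}\le e^{-a^2/512},\qquad1\le a\le A. \tag{20}$$

Taking $a=20$ in (17) shows that a start is good with probability at least a universal $c_0>0$.

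Let $T=\lceil\log A/\log\kappa\rceil$, and condition on a good start. Suppose the run is live at $t$ and $a_t\ge\kappa^t$. By (18) and (20), $a_{t+1}\ge(2\kappa-2)a_t\ge\kappa a_t$, except with probability at most $e^{-\kappa^{2t}/512}$. Summing over $t$, the run hits except with probability $Ke^{-c/\eta}$.

At time $\nu$, the error in (19) has conditional mean at most $\eta A\le\sqrt\eta A/4$. By concentration, the hypothesis of (19) fails with probability at most $e^{-\eta A^2/128}\le e^{-1/(128\eta)}$.

Make $J=\lceil6c_0^{-1}\log(1/\eta)\rceil$ runs with the same $M$ and independent starts, and list all the $z_t$. Some start is good with probability at least $1-\eta^6$. The first good start is independent of $M$, so the preceding bounds apply to its run. The total failure probability is at most $K\eta^6$.

Finally, $\kappa\ge\eta^{-1/2}$ and $1/\eta\le A\le\lambda$ give $JT\le K\log\lambda$. ∎

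It remains to supply a Lipschitz denoiser. We combine an entropy bound with Kirszbraun's theorem, as is done for stable approximation in [5].

**Lemma D.4.** *If $d\ge\max\{1,d(G)\}$ for some denoiser $G$, there is a $2$-Lipschitz denoiser $G_0$ with $d(G_0)\le K_1d$, where $K_1\ge1$ is universal.*

*Proof.* Let $b=100\sqrt d$, and let $\mathcal N$ be a maximal $b$-separated subset of $\mathcal C_\lambda$. Fix $\theta\in\mathcal N$. For $r\ge b$, let $k(r)$ count the points of $\mathcal N$ within distance $r$ of $\theta$.

Divide these points by $10$. They remain in $\mathcal C_\lambda$ and are $10\sqrt d$-separated. Rounding $G$ to the nearest of them identifies each with error probability at most $1/25$. Fano's inequality gives $\frac{24}{25}\log k(r)\le r^2/200+\log2$, and so $\log k(r)\le r^2/100$.

Consequently, for $j\ge2$, the $j$-th nearest point to $\theta$ is at a distance $r_j$ with $r_j^2\ge\max\{100\log j,10^4\}$. This implies $r_j^2/32\ge2\log j+100$. Define

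$$V_\theta=\{y:\langle y-\theta,\theta'-\theta\rangle\le\tfrac14\|\theta'-\theta\|^2\text{ for all }\theta'\in\mathcal N\}.$$

Then $\mathbb P\{\theta+g\notin V_\theta\}\le\sum_{j\ge2}e^{-r_j^2/32}<1/2$.

For $y\in V_\theta$ and $y'\in V_{\theta'}$ we have $\langle y'-y,\theta'-\theta\rangle\ge\frac12\|\theta'-\theta\|^2$, so $\|\theta'-\theta\|\le2\|y'-y\|$. The map equal to $\theta$ on each $V_\theta$ is therefore well defined and $2$-Lipschitz. Extend it to $\mathbb R^n$ and project on $\mathcal C_\lambda$ to obtain $G_0$.

For $\theta\in\mathcal N$, the function $\|G_0(\theta+g)-\theta\|$ is $2$-Lipschitz in $g$ and has median $0$. Its second moment is thus at most $8$. Any $x\in\mathcal C_\lambda$ is within $b$ of some $\theta\in\mathcal N$, and then $\|G_0(x+g)-x\|\le\|G_0(\theta+g)-\theta\|+3b$. ∎

*Proof of Theorem 2.* A constant estimator has risk at most $\Delta$, so it suffices to attain the first bound in (9). If $d_*/\lambda^2$ exceeds a fixed positive constant, that bound is at least $1$ for large $K$. This covers $\lambda<1$.

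Otherwise $d_*\ge c$. Put $d=d_*+1$, choose $G$ with $d(G)\le d$, and let $\eta=(K_1d/\lambda^2)^{1/5}$. Then $\eta\ge\lambda^{-2/5}$, and by the previous paragraph we may assume $\eta\le\eta_0$.

Use $G_0$ from Lemma D.4 in the search of Lemma D.3, and use $G$ in Proposition D.2. Since $\eta^6=K_1\eta\,d/\lambda^2$ and $d\le(1+Kd_*^{-1/3})d_*$, we obtain (9). The number of products is at most $K\log\lambda$. ∎

## E Proof of Theorem 3

Set $\eta=(d/\lambda^2)^{1/5}$. The bound (10) is trivial unless $\eta\le\eta_0$. By Proposition D.2, it suffices to build a search of polynomial cost from $G$.

We keep the notation of Section D.2 and take $T=\lceil\log_2A\rceil+1$. Concentration is no longer available. Instead, we show that one run succeeds with inverse-polynomial probability, and then amplify.

**Lemma E.1.** *A single run produces some $z_t$ with $\|z_t-v\|\le\sqrt\eta$ with probability at least $p=c\lambda^{-3}$.*

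*Proof.* By (7) with $a=1$ and the bound $\|f\|\le\rho$, we have $\mathbb P\{\langle f(v+g),v\rangle\ge1/8\}\ge1/(8\rho)$. By (17), the start is good with probability at least $1/(64e\rho^2)$. Condition on a good start.

Define $b_1=a_1$ and

$$b_{t+1}=\begin{cases}a_{t+1}\mathbf 1\{a_{t+1}\ge2a_t\}&\text{if the run is live at }t,\\ b_t&\text{otherwise.}\end{cases}$$

If the run is live at $t$, then $b_t=a_t\in[1,A)$ and $b_{t+1}\ge(a_{t+1})_+-2a_t$. By (7), (16) and (18),

$$\mathbb E[b_{t+1}\mid\mathcal F_{t-1}]\ge(4\kappa-4)a_t\ge b_t .$$

So $(b_t)$ is a submartingale for $(\mathcal F_{t-1})$, and $\mathbb Eb_T\ge1$.

The run cannot be live at $T$, since that would force $A>a_T\ge2^{T-1}\ge A$. Hence $b_T=0$ unless the run hits. Since $b_T\le\tau$, the run hits with probability at least $1/\tau$.

At time $\nu$, Markov's inequality shows that the hypothesis of (19) fails with probability at most $4d/(\eta A^2)=4\eta\le1/2$. Multiply the three probabilities and use $\rho,\tau\le\lambda$. ∎

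*Proof of Theorem 3.* Make $J$ runs from the same $M_0$. Give each a fresh start $y_0$ and a fresh matrix $H_1$ in (15), and list all the $z_t$.

Let $\varphi(H)\in[0,1]$ be the success probability of a run given its noise matrix $H$. Lemma E.1 says that $\mathbb E\varphi\ge p$. Given $H_0$, the runs are independent, and each succeeds with probability $\psi(H_0)=\mathbb E[\varphi(H)|H_0]$.

Put $q=p^4\lambda^{-9}$ and $E=\{\psi(H_0)\le q\}$. The correlation between $H_0$ and $H$ is $1/\sqrt2<3/4$. Reverse hypercontractivity with exponent $1/4$ gives

$$q\,\mathbb P(E)\ge\mathbb E[\mathbf 1_E\,\varphi(H)]\ge\mathbb P(E)^4\,(\mathbb E\varphi^{1/4})^4\ge\mathbb P(E)^4p^4 .$$

Hence $\mathbb P(E)\le\lambda^{-3}$. Take $J=\lceil\lambda^3/q\rceil$. By (14), all runs fail with probability at most $\lambda^{-3}+e^{-\lambda^3}\le2\eta^6$.

The numbers $J$, $T$ and $N$ are bounded by universal polynomials in $(n,\lambda)$, and $JT\le\lambda^K$. This is therefore a search of polynomial cost, whose only stored data are the shifts $\theta_1,\dots,\theta_N$. Proposition D.2, with $\eta^6=\eta\,d/\lambda^2$, gives (10). ∎
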